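# Learning Simple Languages from Exact Derivatives: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Preliminaries
3. Factorizations of Simple Languages
4. Inductive Inference of Simple Languages
5. Concluding Remarks

## Abstract

Yokomori's theorem states that simple languages are learnable in polynomial time from a prefix-membership oracle and a derivative oracle. We show that, with the oracles as he defines them, the statement is false: no algorithm halts with a correct grammar on every simple language. We then correct the derivative oracle so that it gives the answers used in his example runs. With this one change, the theorem has a short proof for all simple languages.

## 1. Introduction

In grammatical inference from queries, a learner must find a grammar for an unknown language by questioning a teacher. Angluin [An87] learns regular languages in polynomial time from membership and equivalence queries. For simple languages, Ishizaka [Is90] uses membership and extended equivalence queries, and his output need not be a simple grammar. Tajima and his coauthors [TTW00], [TTWT04] give the learner a representative sample.

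Yokomori [Yo88] proposes a teacher who gives neither counterexamples nor a sample. This teacher supplies shortest completions of prefixes and compares two-sided derivatives $u\backslash L/v$. Theorem 4.1 of that report asserts that a simple language can then be learned in time polynomial in the alphabet size $m$, the number $n$ of nonterminals, and the largest length $t$ of a shortest word of a nonterminal.

**That theorem cannot be proved as stated.** Its argument treats $u\backslash L/v$ as the language of a nonterminal, which it need not be. No other algorithm can avoid the problem, and exponentially many queries are needed even when bounds on $n$ and $t$ are known (Theorem 4.2 below). We know of no earlier refutation.

We therefore prove the theorem for a corrected oracle, which compares the results of exact division (Theorem 4.1). The class of languages, the parameters and the other oracle are unchanged. The learner halts with a simple grammar after $O(m^3n^2t^2)$ queries, against $O(m^3n^6t^3)$ claimed in [Yo88]. It makes one pass through a growing list and never revises a rule. Its proof needs one elementary lemma on prefix codes, and no cover graphs, observation tables or diagnosis of wrong rules.

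Several ideas are borrowed. Naming a nonterminal by a prefix and a shortest tail comes from [Yo88]. Lemma 3.2, which we prove in full, expresses the classical fact that prefix codes form a free monoid (see [BP85], [CFPR02]). Our "heads" are the primes with which Bastien, Czyzowicz, Fraczak and Rytter [BCFR05] normalize a given simple grammar, and Clark [Cl13] uses primes of another monoid as nonterminals in learning. The lower bound adapts the hidden-word argument of Angluin [An81].

Section 2 fixes notation, and Section 3 bounds the number of factors the learner can meet. Section 4 contains the oracles, the algorithm, an example run and the counterexample.

## 2. Preliminaries

The empty word is $\varepsilon$, and $x^R$ is the reversal of $x$. For a language $L\subseteq\Sigma^*$, put

$$u\backslash L=\{x\mid ux\in L\},\qquad u\backslash L/v=\{x\mid uxv\in L\}.$$

**Definition (Code/Norm/Factor).** A *code* is a nonempty language in which no word is a proper prefix of another. We allow the code $\{\varepsilon\}$. The *norm* $\|K\|$ of a code is the length of its shortest words. If $M=KR$ with $K,R$ codes, then $K$ is a *left factor* and $R$ a *right factor* of $M$.

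Products of codes and nonempty left derivatives of codes are codes. The shortest words of $KR$ are the products of shortest words of $K$ and $R$, so $\|KR\|=\|K\|+\|R\|$. Also,

$$x\backslash(KR)=(x\backslash K)R\quad\text{if no proper prefix of }x\text{ is in }K.\tag{1}$$

In particular, $x\backslash(KR)=R$ for $x\in K$.

## 3. Factorizations of Simple Languages

### 3.1 Simple Grammars and their Derivatives

**Definition (Simple grammar).** A *simple grammar in 2-standard form* is a context-free grammar $G=(N,\Sigma,P,S)$ whose rules have the form $A\to a\gamma$, with $a\in\Sigma$, $\gamma\in N^*$ and $|\gamma|\le2$, and with at most one rule for each pair $(A,a)$. For $\alpha\in N^*$, the set of terminal words derived from $\alpha$ is $L(\alpha)$. The language $L(S)$ is called *simple*.

**[Convention]** As in [Yo88], grammars have this form and every nonterminal generates some word. We fix any such grammar for the target $L$, for instance a minimum one, and put

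$$m=\#\Sigma,\qquad n=\#N,\qquad t=\max_{A\in N}\|L(A)\|.$$

The learner knows only $\Sigma$.

**Lemma 3.1.** *Every $L(\alpha)$ is a code. Every nonempty $u\backslash L$ equals $L(\alpha)$ for some $\alpha$ with $|\alpha|\le|u|+1$.*

*Proof.* The set $a\backslash L(A\beta)$ is $L(\gamma\beta)$ if there is a rule $A\to a\gamma$, and is empty otherwise. Hence a nonempty $u\backslash L(\alpha)$ equals $L(\alpha')$ with $|\alpha'|\le|\alpha|+|u|$. If $u\in L(\alpha)$, then $\varepsilon\in L(\alpha')$. This forces $\alpha'=\varepsilon$, so $u$ has no proper extension in $L(\alpha)$. □

### 3.2 Heads and Right Factors

**Lemma 3.2.** *Let $K,R,K',R'$ be codes with $KR=K'R'$.*

*(i) If $\|K\|=\|K'\|$, then $K=K'$ and $R=R'$.*

*(ii) If $\|K\|\le\|K'\|$, then $K$ is a left factor of $K'$.*

*Proof.* In both cases $\|R\|\ge\|R'\|$. Take $k'\in K'$ and a shortest $r'\in R'$, and write $k'r'=kr$ with $k\in K$, $r\in R$. Since $|r|\ge|r'|$, the word $k$ is a prefix of $k'$. Thus

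$$\text{every word of }K'\text{ has a prefix in }K.\tag{2}$$

(i) Here (2) also holds with $K$ and $K'$ exchanged. Both are codes, so $K=K'$. Taking the derivative by a word of $K$ gives $R=R'$.

(ii) Let $k\in K$. By (2), no proper prefix of $k$ is in $K'$, so (1) gives $R=(k\backslash K')R'$. By (i), the code $J=k\backslash K'$ is the same for every $k\in K$. Now (2) gives $K'=KJ$. □

**Definition (Head).** For a code $M\ne\{\varepsilon\}$, the *head* $h(M)$ is its left factor of least positive norm.

The head is unique by (i). By (ii), $K$ and $KR$ have the same left factors of norm at most $\|K\|$. Hence

$$h(KR)=h(K)\qquad\text{for }K\ne\{\varepsilon\}.\tag{3}$$

Let $\mathcal H$ be the set of heads $h(u\backslash L)$, where $u\backslash L\neq\emptyset,\{\varepsilon\}$. Let $\mathcal F$ consist of all right factors, other than $\{\varepsilon\}$, of $L$ and of the nonempty sets $a\backslash H$ with $a\in\Sigma$, $H\in\mathcal H$.

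**Lemma 3.3 (Number of factors).** *Every member of $\mathcal H$ has norm at most $t$, and $\#\mathcal F\le(2mn+1)t$.*

*Proof.* By Lemma 3.1 and (3), each $H\in\mathcal H$ equals $h(L(A))$ for some $A\in N$. Thus $\#\mathcal H\le n$ and $\|H\|\le t$. By (1), a nonempty $a\backslash H$ is a left factor of $a\backslash L(A)=L(\gamma)$, where $|\gamma|\le2$, so its norm is at most $2t$.

By Lemma 3.2(i), a code of norm $\ell$ has at most $\ell$ right factors other than $\{\varepsilon\}$. Therefore $\#\mathcal F\le t+mn\cdot2t$. □

## 4. Inductive Inference of Simple Languages

### 4.1 Problem Setting

**Definition (The oracles of [Yo88]).** Given $u$, the *prefix-membership oracle* (PMO) returns $uz$ for a shortest $z\in u\backslash L$, or "No" if this set is empty. Given $(u_1,v_1)$ and $(u_2,v_2)$, the *derivative oracle* (DEO) tells whether $u_1\backslash L/v_1=u_2\backslash L/v_2$.

The algorithm of [Yo88] uses DEO as follows. If $u\backslash L=L(A)L(\beta)$ and $v$ is a shortest word of $L(\beta)$, removing $v$ is meant to remove the whole factor $L(\beta)$ and leave $L(A)$. We make this the definition.

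**Definition (Exact derivative oracle).** A pair $(u,v)$ *denotes* the code $K$ if $u\backslash L=KR$ for some code $R$ having $v$ as a shortest word. By Lemma 3.2(i), a pair denotes at most one code. Given two pairs, the *exact derivative oracle* (EDO) answers "Yes" if they denote the same code. It answers "No" otherwise, including when a pair denotes nothing.

Comparing a pair with itself thus tests whether it denotes a code.

**Example 4.1.** Example 4.4 of [Yo88] concerns the language $L$ of the grammar

$$E\to{*}EE\mid{+}EE\mid(E)\mid i,$$

where we write $i$ for the identifier. The run given there relies on the equality ${*}\backslash L/i=L$. This equality is false: ${*}i{*}ii\in L$, so the left side contains $i{*}i$, which is not in $L$. However, ${*}\backslash L=LL$, so the pair $({*},i)$ does denote $L$. The reported answer "Yes" is that of EDO, whereas DEO answers "No".

### 4.2 Inference Algorithm

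The learner keeps a list of pairs denoting distinct codes, with a nonterminal $[u,v]$ for each listed pair. It splits each code as $M=h(M)J$ and reads the first letter of the head.

**Subprocedure name$(u,v)$**, applied only to pairs that denote a code:

1. Use PMO to find $\|u\backslash L\|$. If it equals $|v|$, the pair denotes $\{\varepsilon\}$; return the empty string.
2. Otherwise use EDO to compare $(u,v)$ with the listed pairs. If one matches, return its nonterminal.
3. If none matches, append $(u,v)$ to the list and return $[u,v]$.

**The Algorithm.** Start with the list containing only $(\varepsilon,\varepsilon)$, which denotes $L$. Process each listed pair $(u,v)$ once:

1. Use PMO to obtain a shortest $z\in u\backslash L$.
2. Use EDO to find the shortest nonempty $y$ such that $z=ys$ and $(u,s)$ denotes a code.
3. For each letter $a$ with $ua\backslash L\ne\emptyset$, as tested by PMO, add the rule
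$$[u,v]\to a\ \ \mathrm{name}(ua,s)\ \ \mathrm{name}(uy,v).$$

When every listed pair has been processed, output the rules with initial symbol $[\varepsilon,\varepsilon]$.

#### Correctness and Complexity

**Lemma 4.1.** *Suppose $(u,v)$ denotes $M\ne\{\varepsilon\}$, and write $M=HJ$ with $H=h(M)$. Then $H\in\mathcal H$, and step 2 finds a word $y\in H$ with $|y|\le t$. Step 3 treats exactly the letters $a$ with $a\backslash H\ne\emptyset$. For these letters, $(ua,s)$ denotes $a\backslash H$ and $(uy,v)$ denotes $J$.*

*Proof.* We have $u\backslash L=HJR$, with $v$ shortest in $R$. By (3), $H=h(u\backslash L)\in\mathcal H$.

For a split $z=ys$, the pair $(u,s)$ denotes a code exactly when $u\backslash L$ has a left factor of norm $|y|$. So step 2 stops at $|y|=\|H\|\le t$, with $y$ shortest in $H$ and $s$ shortest in $JR$. By (1),

$$ua\backslash L=(a\backslash H)(JR),\qquad uy\backslash L=JR,$$

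which gives the remaining assertions. □

**Lemma 4.2.** *The algorithm lists at most $p=(2mn+1)t$ pairs and outputs a simple grammar in 2-standard form for $L$.*

*Proof.* We have $L\in\mathcal F$. If $M\in\mathcal F$ in Lemma 4.1, then each of the codes $a\backslash H$ and $J$ is either $\{\varepsilon\}$ or a member of $\mathcal F$. By induction, the listed pairs denote distinct members of $\mathcal F$. Lemma 3.3 bounds their number, so the algorithm halts.

Step 3 produces at most one rule for each nonterminal and letter, with at most two nonterminals on its right side. By Lemma 4.1, the rules for the nonterminal of $M$ express the identity

$$M=\bigcup_{a\in\Sigma}a\,(a\backslash H)\,J.$$

Every rule begins with a letter. Induction on word length, for all nonterminals at once, therefore shows that $[u,v]$ generates exactly the code denoted by $(u,v)$. In particular, $[\varepsilon,\varepsilon]$ generates $L$. □

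**[Time complexity]** Processing one pair takes at most $1+t+m$ queries, plus at most $2m$ calls of **name**. Each call takes at most $p+1$ queries. The total is $O(mp^2)$.

The words $ua$ and $uy$ are at most $t$ letters longer than $u$, so all first components have length at most $pt$. A second component, or a completion returned by PMO, has length at most $\|u\backslash L\|$ for its prefix $u$. This is at most $t(|u|+1)$ by Lemma 3.1. All strings thus have length $O(pt^2)$, and the remaining work is copying strings and maintaining the list. This proves the corrected theorem.

**Theorem 4.1.** *Using PMO and EDO, the algorithm learns every simple language in time polynomial in $m$, $n$ and $t$. It makes $O(m^3n^2t^2)$ queries and halts with a simple grammar in 2-standard form.*

### 4.3 Example Run

Let $L$ be generated by $E\to{*}EE\mid i$.

For $X=[\varepsilon,\varepsilon]$, the learner finds $y=i$ and $s=\varepsilon$. It lists $Y=[{*},\varepsilon]$, whose code is $LL$, and adds

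$$X\to i\mid{*}Y.$$

For $Y$, it finds $z=ii$ and $y=s=i$. The pairs $({*}i,i)$, $({*}{*},i)$ and $({*}i,\varepsilon)$ denote $\{\varepsilon\}$, $LL$ and $L$, respectively. It adds

$$Y\to iX\mid{*}YX.$$

No new pair has been listed, so the learner halts.

### 4.4 Insufficiency of the Original Oracles

Let $\Sigma=\{a,b,c,d\}$. For $w\in\{a,b\}^r$ with $r\ge1$, define

$$Q=\{xcx^R\mid x\in\{a,b\}^*\},\qquad L_0=QdQ,\qquad L_w=L_0\cup\{wddw\}.$$

**Lemma 4.3.** *The language $L_0$ is simple, and $L_w$ has a simple grammar with $n\le4r+8$ and $t\le r+3$.*

*Proof.* Let $u$ range over the prefixes of $w$, and $x$ over $\{a,b\}$. Take the rules

$$Z\to aZA\mid bZB\mid c,\qquad A\to a,\qquad B\to b,$$

$$T_\varepsilon\to dZ,\qquad T_{ux}\to xT_u,\qquad S_u\to cT_u,\qquad S_w\to dW,$$

$$S_u\to\begin{cases}xS_{ux}&\text{if }ux\text{ is a prefix of }w,\\ xZT_{ux}&\text{otherwise.}\end{cases}$$

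Here $W$ starts a chain of $r+1$ nonterminals and generates only $dw$.

We have $L(Z)=Q$ and $L(T_y)=y^RdQ$ for each index $y$. Downward induction on $|u|$ gives

$$L(S_u)=Qu^RdQ\ \cup\ u\backslash\{wddw\}.$$

So $S_\varepsilon$ generates $L_w$, and deleting $S_w\to dW$ gives $L_0$. There are $3+(2r+3)+(r+1)+(r+1)=4r+8$ nonterminals, each generating a word of length at most $r+3$. □

**Definition (Touching).** A PMO query $u$ *touches* $w$ if $w$ is a prefix of $u$. A DEO query $(u_1,v_1),(u_2,v_2)$ *touches* $w$ if $w$ is a prefix of some $u_j$ or a suffix of some $v_j$.

A query touches at most four words of each length.

**Lemma 4.4.** *A PMO or DEO query that does not touch $w$ has the same correct answers for $L_w$ as for $L_0$.*

*Proof.* A PMO query $u$ can be affected only if $u$ is a prefix of $wddw$, and hence a proper prefix of $w$. But then $ucu^Rdc\in L_0$ has length at most $2r+1$ and is shorter than $wddw$. The answer is unchanged.

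For a DEO query, put $D_j=u_j\backslash L_0/v_j$ and $D'_j=u_j\backslash L_w/v_j$. If $D'_j\ne D_j$, then $D'_j=D_j\cup\{x\}$, where $u_jxv_j=wddw$. Since $w$ is not touched, $u_j$ is then a proper prefix of $w$, $v_j$ is a proper suffix of $w$, and $x$ contains $dd$.

No word of $L_0$ contains $dd$. So $D_j$ is always obtained from $D'_j$ by deleting the words that contain $dd$, and $D'_1=D'_2$ implies $D_1=D_2$.

Conversely, suppose $D_1=D_2$. If neither set changes, we are done, so assume by symmetry that $D'_1\ne D_1$. Then $u_1,v_1\in\{a,b\}^*$, and $cu_1^Rdv_1^Rc\in D_1=D_2$. This means

$$u_2\,c\,u_1^R\ d\ v_1^R\,c\,v_2\in QdQ,$$

which forces $u_2=u_1$ and $v_2=v_1$. Hence $D'_1=D'_2$. □

**Theorem 4.2.** *Consider deterministic algorithms using PMO and DEO.*

*(i) No such algorithm halts with a correct grammar on every simple language over $\{a,b,c,d\}$.*

*(ii) Let $r\ge2$. An algorithm that learns every $L_w$ with $|w|=r$ makes at least $2^{r-2}$ queries on one of them, even if it is given $r$.*

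*In particular, Theorem 4.1 of [Yo88] is false with the oracles defined there.*

*Proof.* (i) Take a halting run on $L_0$, and choose $w$ longer than every string in its queries. By Lemma 4.4, this is also a run on $L_w$. Its output cannot be correct for both languages.

(ii) Suppose $q<2^{r-2}$ queries always suffice. Answer up to $q$ queries as for $L_0$. At least $2^r-4q\ge2$ words of length $r$ remain untouched; choose two, $w$ and $w'$. The answers are correct for both $L_w$ and $L_{w'}$, so the algorithm must halt with the same output for two different languages. □

**Note.** One might try to repair DEO by keeping only those words of each derivative that have no proper prefix in it, much as [Is90] does to model nonterminals. Theorem 4.2 survives this change, because the sets compared in Lemma 4.4 are already prefix-free. Indeed, inserting a nonempty word at one position of a word of $L_0$ either adds a $c$ or $d$, or lengthens just one of its four $\{a,b\}$-blocks. The result is outside $L_0$, so $D_j$ is prefix-free. If $D'_j$ has an extra word, its first letter outside $\{a,b\}$ is $d$, while in every other word of $D'_j$ that letter is $c$.

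## 5. Concluding Remarks

The learning algorithm rests on one fact: the left derivatives of a simple language may be infinite in number, but they have at most $n$ heads.

The change of oracle is substantive. A positive answer from EDO certifies a factorization, and Theorems 4.1 and 4.2 together show that EDO cannot be simulated by PMO and DEO. It is nevertheless effective for a teacher who holds a grammar, by prime decomposition [BCFR05] and equivalence testing [KH66]. We do not claim that EDO is the weakest sufficient replacement, or that the output grammar has the fewest possible nonterminals.
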